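# The Exact Price of Data-Driven False Discovery Exceedance Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Empirical Bayes procedures for the false discovery exceedance (FDX) are calibrated as though the local false discovery rate (*lfdr*) were known. We determine what it costs not to know it. For $m$ Gaussian test statistics, we construct a procedure that controls the FDX in finite samples for every configuration of effects. When the effects come from an unknown finitely supported distribution, the procedure loses order $\sqrt m$ true discoveries relative to a clairvoyant. We find the limit law of this loss and prove that no valid procedure improves on it. The optimal constant is the value of a convex program and is strictly larger than that of the *lfdr* oracle. The usual plug-in procedure exceeds its nominal level even in the limit. These results also hold for an empirical null with unknown mean and variance, provided at least half of the hypotheses are null. For continuously distributed effects and a known null, the loss is much larger, and we find its sharp asymptotics.

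## 1 Introduction

### 1.1 False Discovery Exceedance with an Estimated *lfdr*

The FDX of a testing rule is the probability that its false discovery proportion (FDP) exceeds a tolerance $\gamma$. Basu, Fu, Saretto and Sun (2021) keep this probability below $\alpha$ by ranking hypotheses by *lfdr* and choosing a cutoff from the Poisson binomial distribution. They prove validity, and optimality of the ranking, when the *lfdr* is known. With an estimated *lfdr* they obtain $P(\mathrm{FDP}\ge\gamma+\epsilon)\le\alpha+o(1)$ for each fixed $\epsilon>0$, and they single out *lfdr* estimation as an open issue. In their Table 1, the estimated version has FDX between 0.054 and 0.076 at nominal level 0.05.

The difficulty is one of scale. With $m$ independent tests the FDP fluctuates by about $m^{-1/2}$, so FDX control differs from false discovery rate control by about $\sqrt m$ rejections. A fixed $\epsilon$ cannot detect this difference, and the error from estimating the *lfdr* is at least as large. Whether an empirical Bayes rule can be both valid and most powerful must therefore be decided at second order.

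### 1.2 FDX Control with Surrogates

We replace the *lfdr* by a *surrogate*: a function of the test statistic whose mean is at least the probability of a false rejection, whatever the true effect. A fitted model is used only to choose a good surrogate, so a poor fit costs power but never validity.

> **The surrogate FDX procedure: a prototype algorithm**
>
> **Step 1.** Fit a finite mixture to a small pilot sample and find its best surrogate.
>
> **Step 2.** Adjust the surrogate to each candidate rejection region. Its sum over the data, plus a standard-error margin, bounds the number of false discoveries.
>
> **Step 3.** Among regions whose bound certifies $\mathrm{FDP}\le\gamma$, use the one with the most rejections.

### 1.3 Our Contributions

- We prove an efficiency bound for all valid FDX procedures, with no regularity condition on the procedure (Theorem 1). It shows that the *lfdr* oracle cannot be matched.
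- We construct one procedure that is valid for every $m$ (Theorem 2) and attains the bound at every finite mixture (Theorem 3). It needs neither the number of components nor bounds on the effects, and it allows an unknown null.
- We show that existing approaches fall short. The plug-in rule is asymptotically invalid even when its model is correct (Proposition 1). Any rule valid for arbitrary non-null distributions loses $m^{1-o(1)}$ discoveries (Proposition 3).
- Among compactly supported effect distributions, a loss of order $\sqrt m$ is possible exactly when the support is finite. For continuous effects our procedure attains the sharp, larger rate (Theorem 4).

### 1.4 Connection to Existing Work

Finite-sample FDX procedures based on $p$-values include those of Lehmann and Romano (2005), Genovese and Wasserman (2006), Guo and Romano (2007) and Döhler and Roquain (2020). Goeman, Hemerik and Solari (2021) characterize admissibility. Neuvial (2008) gives central limit theorems for the FDP of particular rules, and Nie and Wu (2023) give first-order limits on power. We know of no earlier second-order efficiency theorem for FDX control.

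The closest theory is that of Zhang (2005) on estimating sums of unobserved variables. The variance in our Proposition 1(b) is an instance of his plug-in formula. In nonparametric mixtures he shows that regular root-$m$ estimation requires an exactly unbiased "$u,v$" estimator in the sense of Robbins. None exists for the number of false discoveries. Our constant arises from relaxing his unbiasedness equation to an inequality. One-sided inference for such functionals goes back to Donoho (1988), and bounds over tangent cones are studied by Rieder (2000).

Cai, Jin and Low (2007) and Brennan, Vinayak and Jamieson (2020) give confidence bounds on the non-null proportion that are nearly rate-optimal at two-point mixtures. We borrow from Ignatiadis and Wager (2022) the ideas of localizing the mixture in a Kolmogorov ball and tuning a linear statistic on a pilot fit.

The empirical null is due to Efron (2004). With a fixed fraction of non-nulls, Roquain and Verzelen (2022) show that the oracle cannot be mimicked under arbitrary alternatives. Under Gaussian shifts, Kotekal and Gao (2024) show that the minimax rates for estimating the null are logarithmic. Our $\sqrt m$ loss holds at each finite mixture, while validity holds over their whole model.

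### 1.5 Organization

Section 2 formulates the problem. Section 3 treats the oracle and the efficiency bound. Section 4 presents the data-driven procedure, and Section 5 discusses limitations. Longer proofs are in the supplementary material.

## 2 Problem Formulation

### 2.1 Model and Notation

We observe
$$Z_i=w+\mu_i+s\xi_i,\qquad i=1,\dots,m,\tag{1}$$
where $\xi,\xi_1,\xi_2,\dots$ are independent $N(0,1)$ variables with density $\varphi$ and distribution function $\Phi$. The $i$th null hypothesis is $\mu_i=0$, and $I_i=1\{\mu_i=0\}$. Write $\vartheta=(w,s)$ and $\vartheta_0=(0,1)$. We treat two cases together.

- **(T) Theoretical null.** $\Theta=\{\vartheta_0\}$, and $\mathcal G$ contains all distributions on $\mathbb R$.
- **(E) Empirical null.** $\Theta=\mathbb R\times(0,\infty)$, and $\mathcal G=\{G:G\{0\}\ge1/2\}$.

A procedure $\delta\in\{0,1\}^m$ is a possibly randomized function of the data. Put
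$$R=\sum_i\delta_i,\qquad V=\sum_i\delta_iI_i,\qquad \mathrm{TP}=R-V,\qquad \mathrm{FDP}=V/(R\vee1).$$
A region $A\subset\mathbb R$ is identified with the rule $\delta_i=1_A(Z_i)$. Let $\mathcal A$ be the class of regions $\mathbb R\setminus(l,r)$ with $-\infty\le l<r\le\infty$, and let $t_\vartheta(A)=P(w+s\xi\in A)$.

### 2.2 FDX and Power

Fix $0<\gamma<1$ and $0<\alpha<1/2$, and let $z_\alpha=\Phi^{-1}(1-\alpha)$. A sequence of procedures is **valid** if
$$P_{\mu,\vartheta}(\mathrm{FDP}>\gamma)\le\alpha$$
for every $m$, every $\vartheta\in\Theta$, and every fixed $\mu$ whose empirical distribution lies in $\mathcal G$.

Power is evaluated in the two-group model. The $\mu_i$ are i.i.d. from a fixed compactly supported $G$ with $\pi_0=G\{0\}\in(\gamma,1)$. In case (E) we also assume $\pi_0>1/2$. We take the true null to be $\vartheta_0$. This loses no generality in case (E), where our construction is affine equivariant.

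Let $f$ be the density of $Z_i$, and let $T=\pi_0\varphi/f$ be the *lfdr*, with $T_i=T(Z_i)$. The function $1/T$ is smooth, strictly convex and unbounded. Hence $A_\ell=\{T\le\ell\}$ lies in $\mathcal A$ for $0<\ell<\sup T$, and $T_i$ has a positive continuous density on that range. The function
$$e(\ell)=E[(T-\gamma)1_{A_\ell}]$$
has a unique zero $\lambda\in(\gamma,\sup T)$, and $e'(\lambda)>0$. Define the *optimal region* $A_*=A_\lambda$ and
$$t=t_{\vartheta_0}(A_*),\qquad \kappa=\frac{1-\lambda}{\lambda-\gamma},\qquad \sigma_0^2=E[T(1-T)1_{A_*}].$$

The expected number of true positives is an unsuitable criterion here. A rule can raise it by order $m$ by rejecting everything with probability $\alpha/2$ and otherwise working at level $\alpha/2$. Heller and Rosset (2021) and Nie and Wu (2023) describe related effects for the false discovery rate. We instead compare distributions of the **shortfall**
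$$S(\delta)=\mathrm{TP}^*-\mathrm{TP}(\delta),\qquad \mathrm{TP}^*=\max\{\mathrm{TP}(A):A\in\mathcal A,\ \mathrm{FDP}(A)\le\gamma\}.$$
The benchmark $\mathrm{TP}^*$ is achieved by a clairvoyant who chooses thresholds knowing which hypotheses are null.

## 3 Oracle Procedure and the Efficiency Bound

### 3.1 Oracle and Plug-in Procedures

Given values $\hat T_i$, the *Poisson binomial rule* of Basu et al. rejects the $\hat k$ smallest. Here $\hat k$ is the largest $j$ for which a sum of independent Bernoulli variables with means $\hat T_{(1)},\dots,\hat T_{(j)}$ exceeds $\gamma j$ with probability at most $\alpha$.

If $G$ has finite support, write $a_0=0,a_1,\dots,a_k$ for its atoms and $\pi_j$ for their masses. Let $\eta$ collect $(\pi_j,a_j)_{j\ge1}$ and, in case (E), $\vartheta$. Its true value is $\eta_0$.

**Proposition 1** (Oracle and Plug-in Limits).

(a) *If $\hat T=T$, then $\mathrm{FDX}\to\alpha$ and $S/\sqrt m\Rightarrow\kappa\sigma_0(z_\alpha+\xi)$.*

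(b) *Suppose $G$ has finite support and $\hat T=T_{\hat\eta}$, where $\sqrt m(\hat\eta-\eta_0)\Rightarrow N(0,\Gamma)$ with $\Gamma$ nonsingular. Then, with $c=E[1_{A_*}\nabla_\eta T]$,*
$$\mathrm{FDX}\to1-\Phi\left(\frac{z_\alpha\sigma_0}{\sqrt{\sigma_0^2+c^\top\Gamma c}}\right)>\alpha.$$

### 3.2 Surrogates and Their Connection to the *lfdr*

For a function $u$, let $q_u^\vartheta(x)=E\,u(w+x+s\xi)$ and $q_u=q_u^{\vartheta_0}$. We call $u$ a **surrogate for $A$ at $\vartheta$** if
$$q_u^\vartheta(x)\ge t_\vartheta(A)\,1\{x=0\}\qquad\text{for all }x\in\mathbb R.\tag{2}$$
Then $\sum_i u(Z_i)$ overestimates $V(A)$ on average, for every $\mu$.

Let $\dot f$ and $\dot t$ be the gradients in $\vartheta$, at $\vartheta_0$, of the density of $Z_i$ and of $t_\vartheta(A_*)$. Let $\mathcal U$ be the set of surrogates $u\in L^2(f)$ for $A_*$ at $\vartheta_0$ that satisfy
$$\int uf=\pi_0t\qquad\text{and, in case (E),}\qquad\int u\dot f=\pi_0\dot t.\tag{3}$$
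These surrogates are unbiased at $G$, and remain so to first order when the null moves. Writing $\|\cdot\|$ for the norm of $L^2(f)$, define
$$\sigma_*^2=\inf_{u\in\mathcal U}E\{I_11_{A_*}(Z_1)-u(Z_1)\}^2=\sigma_0^2+\inf_{u\in\mathcal U}\|u-T1_{A_*}\|^2,\tag{4}$$
with $\inf\emptyset=\infty$. The variance added to the oracle's is the squared distance from the truncated *lfdr* to the convex set $\mathcal U$.

**Proposition 2** (Size of the Price). *We have $\sigma_*^2\ge\sigma_0^2+\sigma_0^4/\operatorname{Var}(T_1)$. Moreover, $\sigma_*<\infty$ if and only if $G$ has finite support.*

*Proof.* Let $u\in\mathcal U$. Since $f\ge\pi_0\varphi$, the function $q_u$ is entire. Because $\int q_u\,dG=\pi_0t$, inequality (2) forces $q_u(0)=t>0$ and $q_u=0$ at all other support points of $G$. This is impossible if the compact support is infinite. For finite support, Lemma 4 shows that $\mathcal U$ is nonempty.

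Finally, $v=u-T1_{A_*}$ has mean zero, and $E[vT]=\pi_0t-E[T^21_{A_*}]=\sigma_0^2$. The Cauchy–Schwarz inequality gives the stated bound. ∎

### 3.3 The Efficiency Bound

**Theorem 1** (Efficiency Bound). *In either case, every valid sequence of procedures satisfies, for all $x>0$,*
$$\limsup_{m\to\infty}P(S\le x\sqrt m)\le\Phi\left(\frac{x}{\kappa\sigma_*}-z_\alpha\right).$$
*If $G$ has infinite support, the right side equals $\alpha$.*

The bound holds at each $G$, even for a valid procedure designed with that $G$ in mind. Since $\sigma_*>\sigma_0$, no valid procedure matches the oracle.

## 4 Data-Driven Procedure for FDX Control

### 4.1 The Procedure

Consider a finite mixture $\eta$ with null proportion in $(\gamma,1)$. For $K\ge1$, let $\mathcal U_K(\eta)$ be the set of functions $u$ with
$$|u|\le K,\qquad q_u^\vartheta(0)=t,\qquad q_u^\vartheta(a_j)=0\ \ (j\ge1),$$
$$q_u^\vartheta(x)\ge K^{-1}\min\Big\{1,\min_{j\ge1}(x-a_j)^2/s^2\Big\}\quad\text{for all }x,$$
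and, in case (E), $\int u\dot f=\pi_0\dot t$. All quantities here are computed under $\eta$.

For absolutely continuous $v$, put $\|v\|_{BV}=\sup|v|+\int|v'|$. If $m<3$, reject nothing. Otherwise set
$$n=\lfloor m^{1/3}\rfloor,\quad L=1\vee\log\log m,\quad\beta=\frac{\alpha}{12L},\quad\nu=\frac1{2L^2},\quad H=4\sqrt{m/\beta},\quad\tilde z=z_{\alpha-6\beta},$$
$$r_m=n+2H/L+2L\beta^{-3/2}+\tilde z\big(L\sqrt H+\sqrt{3m/L}\big)+L\tilde z^2.$$
Note that $r_m=o(\sqrt m)$ and $H/\sqrt m\to\infty$. Selections below are understood to be measurable, and ties may be broken arbitrarily.

**Procedure 1.**

1. *Pilot fit.* Consider the finite mixtures in $\mathcal G\times\Theta$ within Kolmogorov distance $n^{-1/3}$ of the empirical distribution of $Z_1,\dots,Z_n$. Choose one, $\eta^\circ$, with the fewest nonzero atoms. Let $A^\circ$ be its optimal region, and let $u^\circ$ minimize $E_{\eta^\circ}\{I_11_{A^\circ}(Z_1)-u(Z_1)\}^2$ over $\mathcal U_L(\eta^\circ)$.

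2. *Surrogate bound.* For $\vartheta\in\Theta$, put
$$b_\vartheta=E[1-2u^\circ(w+s\xi)\mid w+s\xi\in A^\circ],\qquad \hat s_\vartheta^2=\Big[\sum_{i>n}\{u^\circ(Z_i)^2+b_\vartheta u^\circ(Z_i)\}\Big]_+.$$
Call $(A,u)$ *local at $\vartheta$* if $\|u-u^\circ\|_{BV}\le\nu$ and the two null tail probabilities of $A$ differ from those of $A^\circ$ by at most $\nu$ in total. Define
$$\bar V_1^\vartheta(A)=\inf_u\sum_{i>n}u(Z_i)+\tilde z\hat s_\vartheta+r_m,$$
where $u$ ranges over surrogates for $A$ at $\vartheta$ with $(A,u)$ local at $\vartheta$. Set $\bar V_1^\vartheta(A)=\infty$ if there is no such $u$, or if Step 1 cannot be completed.

3. *Global bound.* Let $\mathcal C$ contain all $(G',\vartheta)\in\mathcal G\times\Theta$ whose mixture is within Kolmogorov distance $H/m$ of the empirical distribution of all the data. Let $\hat\Theta$ be its projection on $\Theta$, and define
$$\bar V_2^\vartheta(A)=m\,t_\vartheta(A)\sup\{G'\{0\}:(G',\vartheta)\in\mathcal C\}+3H.$$

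4. *Rejection.* Put
$$\bar V(A)=\sup_{\vartheta\in\hat\Theta}\min\{\bar V_1^\vartheta(A),\bar V_2^\vartheta(A)\}.$$
Call $A\in\mathcal A$ *feasible* if $\bar V(A)\le\gamma R(A)$. Reject on a feasible region $\hat A$ that maximizes $R$. Reject nothing if no region is feasible or $\mathcal C$ is empty.

### 4.2 Properties of the Procedure

**Theorem 2** (Finite-Sample Control of FDX). *In either case, for every $m\ge3$, every $\vartheta\in\Theta$ and every $\mu$ with empirical distribution in $\mathcal G$,*
$$P_{\mu,\vartheta}\{V(A)\le\bar V(A)\text{ for all }A\in\mathcal A\}\ge1-\alpha.$$
*In particular, Procedure 1 is valid.*

**Theorem 3** (Efficiency). *In either case, $S(\hat A)=o_P(m)$. If $G$ has finite support, then*
$$S(\hat A)/\sqrt m\Rightarrow\kappa\sigma_*(z_\alpha+\xi)\qquad\text{and}\qquad\mathrm{FDX}\to\alpha.$$
*Thus Procedure 1 attains the bound of Theorem 1 for all $x>0$ and all finitely supported $G$ simultaneously.*

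### 4.3 Continuous Effects and $p$-Value Methods

**Theorem 4** (Continuous Effects). *In case (T), suppose $G$ consists of its atom at zero and a density $g$ that is positive and continuous on $[a,b]$ and zero elsewhere. Let $\mathcal L_m=\log m/\log\log m$ and $0<\zeta<1$.*

(a) *If $a<0<b$, put $s_m=2\pi\kappa t\,g(0)\sqrt{-ab}\;m/\mathcal L_m$. Then $S(\hat A)/s_m\to1$ in probability, and every valid sequence satisfies*
$$\limsup P\{S\le(1-\zeta)s_m\}\le\alpha.$$

(b) *If $0<a<b$, put $c=\log\frac{\sqrt b+\sqrt a}{\sqrt b-\sqrt a}$. Then $S(\hat A)=m\exp\{-(c+o_P(1))\mathcal L_m\}$, and every valid sequence satisfies*
$$\limsup P\{S\le me^{-(c+\zeta)\mathcal L_m}\}\le\alpha.$$

Standard $p$-value procedures are valid for arbitrary non-null distributions. That requirement rules out a $\sqrt m$ loss even at a two-point mixture.

**Proposition 3** (Cost of Unrestricted Alternatives). *Suppose a procedure controls the FDX for independent statistics with $N(0,1)$ nulls and arbitrary non-null distributions. Then, for a constant $C$ depending on $G$,*
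$$\limsup P\{S\le me^{-C\sqrt{\log m}}\}\le\alpha.$$

### 4.4 Dependencies and Exchangeability

Basu et al. also study the exchangeable model $Z_i=\mu_i+\sqrt\rho\,\xi_0+\sqrt{1-\rho}\,\xi_i$, where $\xi_0$ is an independent standard normal factor. Given $\xi_0$, this is model (1). The (E) version of Procedure 1 therefore controls the FDX in finite samples for unknown $\rho\in[0,1)$, provided at least half of the hypotheses are null. Theorem 3 applies with the effects rescaled by $(1-\rho)^{-1/2}$. Theorem 1 applies to procedures that are valid in the sense of case (E).

## 5 Discussion

The Poisson binomial distribution accounts for uncertainty about which hypotheses are null, given the model. Valid control must also account for uncertainty about the model. Formula (4) gives the exact variance that this adds.

Procedure 1 establishes attainability and has not been tuned for practice. Its margin $r_m$ is conservative, and $r_m/\sqrt m$ tends to zero very slowly. We make no claim about its computational cost or its power at moderate $m$. Validity is uniform, but the efficiency statements hold for each fixed $G$. Sparse sequences of models, and sharp rates for continuous effects under an empirical null, remain open.

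---

# SUPPLEMENTARY MATERIAL

Throughout, "w.h.p." means with probability tending to one. Positive constants $c$ and $C$ do not depend on $m$ and may change from line to line.

## A Expansions of the Shortfall

Put $\mathcal E=V-\gamma R$ and $M=\sum_i\delta_i(\lambda-I_i)$. Then $\mathrm{FDP}>\gamma$ exactly when $\mathcal E>0$. Since $(1+\kappa)\lambda-\kappa\gamma=1$,
$$\mathrm{TP}=(1-\gamma)R-\mathcal E=\kappa\mathcal E+(1+\kappa)M.\tag{5}$$
Given the data, the $I_i$ are independent Bernoulli$(T_i)$ variables. By the Berry–Esseen theorem, the conditional law of
$$N=m^{-1/2}\sum_i1_{A_*}(Z_i)(I_i-T_i)$$
converges in probability to $N(0,\sigma_0^2)$.

**Lemma 1.**

(a) *$\mathrm{TP}^*=(1+\kappa)M(A_*)+o_P(\sqrt m)$.*

(b) *For any random $y=o_P(m)$, there is a random $\ell\to_P\lambda$ with $y-1\le\mathcal E(A_\ell)\le y$ w.h.p. For any random $\ell\to_P\lambda$,*
$$m|\ell-\lambda|=O_P(\sqrt m+|\mathcal E(A_\ell)|),\qquad S(A_\ell)=-\kappa\mathcal E(A_\ell)+o_P(\sqrt m+|\mathcal E(A_\ell)|).$$

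(c) *For any procedure $\delta$, let $\mathcal B$ be the event that it differs from $A_*$ in more than $m^{15/16}$ decisions. Then*
$$S(\delta)\ge-\kappa\mathcal E(\delta)+m^{3/4}1_{\mathcal B}-o_P(\sqrt m).$$

*Proof.* By Donsker's theorem, the processes $M(A)$ and $\mathcal E(A)$, centered and divided by $\sqrt m$, are bounded in probability uniformly over $\mathcal A$. They are also asymptotically equicontinuous for the distance $P(Z_1\in A\triangle A')$. Moreover,
$$EM(A_*)-EM(A)=mE[|T-\lambda|1_{A\triangle A_*}].$$
This is at least a positive multiple of $m$ when $A$ stays a fixed distance from $A_*$. Hence $\sup_AM(A)=M(A_*)+o_P(\sqrt m)$, and (5) gives the upper bound in (a).

Uniformly in $\ell$, we have $\mathcal E(A_\ell)=me(\ell)+O_P(\sqrt m)$, and the jumps of this process are at most one. As $e'(\lambda)>0$, the existence claim and the bound on $|\ell-\lambda|$ follow. Also,
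$$M(A_*)-M(A_\ell)=O_P(m|\ell-\lambda|^2)+o_P(\sqrt m).$$
Taking $y=0$ gives the lower bound in (a), and then (5) gives the rest of (b).

For (c), let $\delta_i^*=1_{A_*}(Z_i)$ and write
$$M(A_*)-M(\delta)=\sum_i|\delta_i-\delta_i^*||T_i-\lambda|+\sum_i(\delta_i-\delta_i^*)(I_i-T_i).$$
By its conditional variance, the second sum is $O_P(\sqrt m)$, and it is $o_P(\sqrt m)$ off $\mathcal B$. Only $O_P(m^{7/8})$ indices have $|T_i-\lambda|\le m^{-1/8}$. So on $\mathcal B$ the first sum exceeds $2m^{3/4}$ w.h.p. Now apply (a) and (5). ∎

## B Proof of Proposition 1

In both parts, $m^{-1}\sum_i|\hat T_i-T_i|\to_P0$. Thus $m^{-1}\sum_{i\le mp}(\hat T_{(i)}-\gamma)$ converges uniformly in $p$ to its population counterpart. The limit is negative for $0<p<P(Z_1\in A_*)$ and positive for larger $p$. Chebyshev's inequality for the Poisson binomial tail gives $\hat k/m\to_PP(Z_1\in A_*)$. Consequently the rule differs from $A_*$ in $o_P(m)$ decisions, and the Poisson binomial variance at $\hat k$ is $m\sigma_0^2+o_P(m)$.

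The tail probability is at most $\alpha$ at $\hat k$ and exceeds $\alpha$ at $\hat k+1$. The Berry–Esseen theorem therefore yields
$$\sum_i\delta_i(\hat T_i-\gamma)=-z_\alpha\sigma_0\sqrt m+o_P(\sqrt m).$$
In part (a), this gives $\mathcal E/\sqrt m=-z_\alpha\sigma_0+N+o_P(1)$, and Lemma 1(b) completes the proof.

In part (b), the first two derivatives of $T_\eta(z)$ in $\eta$ are locally bounded by a polynomial in $z$. Taylor expansion gives
$$\mathcal E/\sqrt m=-z_\alpha\sigma_0-\sqrt m\,c^\top(\hat\eta-\eta_0)+N+o_P(1).$$
The limit law of $N$ holds conditionally on the data, so the two random terms are asymptotically independent. Finally, $c\ne0$ because $\partial T/\partial\pi_1<0$ everywhere. ∎

## C Proof of Theorem 1

**Step 1: an unfavorable direction.** Let $p=(G',\tau)$, where $G'$ is a compactly supported distribution and $\tau\in\mathbb R^2$. In case (T), require $\tau=0$. Write $f_{G'}=G'*\varphi$ and define
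$$h_p=\frac{f_{G'}-f+\tau^\top\dot f}{f},\qquad D_p=t(G'\{0\}-\pi_0)+\pi_0\tau^\top\dot t-E[T1_{A_*}h_p].$$
Both are affine in $p$. Also $Eh_p=0$, and $h_p\in L^2(f)$ because $f\ge\pi_0\varphi$.

Fix $r>0$ with $r^2<\sigma_*^2-\sigma_0^2$. We claim that some $p$ has
$$D_p>r\|h_p\|.\tag{6}$$
Suppose not. Then $\inf_p\max_{\|v\|\le r}(E[vh_p]-D_p)\ge0$. The ball is convex and weakly compact, and the objective is affine in each argument and weakly continuous in $v$. The minimax theorem (Fan, 1953) gives a single $v$ with $\|v\|\le r$ and $E[vh_p]\ge D_p$ for all $p$. We may center $v$.

Then $u=T1_{A_*}+v$ satisfies $\int uf=\pi_0t$. Taking $\tau=0$ and $G'$ a point mass gives (2). Taking $G'=G$ and $\tau$ of either sign gives the second equation in (3). Thus $u\in\mathcal U$, which contradicts (4). This proves (6).

**Step 2: a local alternative.** Fix such a $p$, put $y=x/\kappa$, and choose $\omega>0$ with
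$$\omega D_p=\frac{yr^2}{r^2+\sigma_0^2}.$$
Let $Q$ be the two-group model with effect distribution $G+\omega(G'-G)/\sqrt m$ and null parameter $\vartheta_0+\omega\tau/\sqrt m$. Validity gives $Q(\mathcal E>0)\le\alpha+o(1)$. In case (E), this uses the fact that a majority of hypotheses are null w.h.p.

Let $f_m$, $f_{0m}$ and $T^Q=f_{0m}/f_m$ be the marginal density, null subdensity and *lfdr* under $Q$. Differentiating the Gaussian densities gives, in $L^2(f)$,
$$\sqrt m(f_m/f-1)\to\omega h_p,\qquad\sqrt m(f_{0m}/f-T)\to\omega h_0,$$
where $E[h_01_{A_*}]=t(G'\{0\}-\pi_0)+\pi_0\tau^\top\dot t$. The first limit implies that the laws of the data under $P$ and $Q$ are mutually contiguous. Their log likelihood ratio is asymptotically normal with variance $\omega^2\|h_p\|^2$ (van der Vaart, 1998, Lemma 25.14). Moreover, in $L^2(f)$,
$$\sqrt m(T^Q-T)=\sqrt m(f_{0m}/f-T)-T^Q\sqrt m(f_m/f-1)\to\omega(h_0-Th_p).$$
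Hence $m^{-1/2}\sum_i\delta_i(T_i^Q-T_i)$ is $O_P(1)$, and off $\mathcal B$ it equals $\omega D_p+o_P(1)$. By contiguity, the same holds under $Q$.

**Step 3: reduction to a test.** Let $U=m^{-1/2}\sum_i\delta_i(T_i-\gamma)$. Set $\tilde U=U$ off $\mathcal B$. On $\mathcal B$, set $\tilde U=+\infty$ if $U\ge m^{1/8}$ and $\tilde U=-\infty$ otherwise.

Under $P$, we have $\mathcal E/\sqrt m=U+O_P(1)$, and off $\mathcal B$ it equals $U+N+o_P(1)$. Lemma 1(c) gives
$$P(S\le x\sqrt m)\le E_P\Phi\{(\tilde U+y)/\sigma_0\}+o(1).$$
Under $Q$, we again have $\mathcal E/\sqrt m=U+O_Q(1)$. Off $\mathcal B$, it equals $U+\omega D_p$ plus a term whose conditional law tends to $N(0,\sigma_0^2)$. Therefore
$$E_Q\Phi\{(\tilde U+\omega D_p)/\sigma_0\}\le\alpha+o(1).$$

Adjoin to the data an independent variable $X$, with law $N(\omega D_p,\sigma_0^2)$ under $Q$ and $N(y,\sigma_0^2)$ under $P$. The two expectations above are the power and the size of the test $1\{\tilde U+X>0\}$ of $Q$ against $P$. The enlarged log likelihood ratio is asymptotically normal with variance
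$$J^2=\omega^2\|h_p\|^2+\frac{(y-\omega D_p)^2}{\sigma_0^2}\le\frac{y^2}{r^2+\sigma_0^2},$$
by (6). The Neyman–Pearson lemma bounds the power by $\Phi(J-z_\alpha)+o(1)$. Let $r^2\uparrow\sigma_*^2-\sigma_0^2$. ∎

## D Proof of Theorem 2

Fix $\mu$ and the true $\vartheta$. For any fixed set of indices, symmetrization and Doob's inequality give
$$E\sup_z\Big|\sum_i\{1(Z_i\le z)-P(Z_i\le z)\}\Big|^2\le16m.$$
So the supremum exceeds $H$ with probability at most $\beta$. Apply this to all indices, to the null indices, and to the indices $i>n$. Outside probability $3\beta$, all three suprema are at most $H$. Then $\mathcal C$ contains $\vartheta$ paired with the empirical distribution of $\mu$, and
$$V(A)\le\bar V_2^\vartheta(A)-H\qquad\text{for all }A\in\mathcal A.\tag{7}$$

Now condition on the pilot sample, and suppose Step 1 is completed. Define
$$X_i=I_i1_{A^\circ}(Z_i)-u^\circ(Z_i),\qquad W=\sum_{i>n}(X_i-EX_i),$$
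$$\Delta(A,u)=\sum_{i>n}\{q_u^\vartheta(\mu_i)-I_it_\vartheta(A)\}.$$

**Local fluctuations.** Transform the $m'$ null observations with $i>n$ to uniform variables. Let $N(h)$ count those in an interval of length $h\le\nu$ extending from a fixed point in a fixed direction. Then $\{N(h)-m'h\}/(1-h)$ is a martingale with variance at most $2m\nu$. By Doob's inequality,
$$P\Big\{\sup_{h\le\nu}|N(h)-m'h|>\sqrt{8m\nu/\beta}\Big\}\le\beta/4.$$
Use this in both directions at both endpoints of $A^\circ$. Outside probability $\beta$, replacing $A^\circ$ by a local $A$ changes the centered null count by at most $2\sqrt{8m\nu/\beta}=H/L$.

Integration by parts bounds the centered sum of $(u-u^\circ)(Z_i)$ over $i>n$ by $\nu H$. Thus every local pair, whether or not $u$ is a surrogate, satisfies
$$\Big|V(A)-\sum_{i>n}u(Z_i)-W+\Delta(A,u)\Big|\le n+2H/L.\tag{8}$$

**The variance.** Let $\varsigma^2=\sum_{i>n}\operatorname{Var}X_i$. By the definition of $b_\vartheta$,
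$$EX_i^2=E\{u^\circ(Z_i)^2+b_\vartheta u^\circ(Z_i)\}+b_\vartheta EX_i.\tag{9}$$
Here $|b_\vartheta|\le3L$, and the quantity in braces is bounded by $4L^2$. For a local surrogate, $\Delta=\Delta(A,u)\ge0$ and $|\sum_{i>n} EX_i|\le\Delta+2m\nu$. By Chebyshev's inequality, outside a further probability $\beta$,
$$\varsigma^2\le\hat s_\vartheta^2+L^2H+3m/L+3L\Delta$$
for all local surrogates. Since $\tilde z\sqrt{3L\Delta}\le\Delta+L\tilde z^2$,
$$\tilde z\varsigma-\Delta\le\tilde z\big(\hat s_\vartheta+L\sqrt H+\sqrt{3m/L}\big)+L\tilde z^2.\tag{10}$$

**The main fluctuation.** We have $|X_i-EX_i|\le3L$. The Berry–Esseen inequality for independent summands, with constant $0.56$ (Shevtsova, 2010), bounds the normal approximation error for $W/\varsigma$ by $2L/\varsigma$. Use it when $\varsigma\ge2L/\beta$, and use Chebyshev's inequality otherwise. In both cases,
$$P(W>\tilde z\varsigma+2L\beta^{-3/2})\le\alpha-5\beta.$$

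The exceptional probabilities total at most $\alpha$. Outside them, (8) and (10) give $V(A)\le\bar V_1^\vartheta(A)$ for every $A$. Together with (7), this proves the theorem. ∎

For later use, put $Y=\tilde z\hat s_\vartheta-W$, with $W=0$ and $Y=H$ if Step 1 fails. Inequalities (7) and (8) alone show that, with probability at least $1-4\beta\to1$,
$$V(A)\le\bar V(A)-\min(Y,H)\qquad\text{for all }A\in\mathcal A.\tag{11}$$

## E Three Lemmas

The first lemma is a crude form of the Fourier arguments of Jin and Cai (2007) and Kotekal and Gao (2024).

**Lemma 2** (Identification). *Suppose the mixture of $(G_m,\vartheta_m)\in\mathcal G\times\Theta$ is within Kolmogorov distance $m^{-1/10}$ of the true mixture. Then $|\vartheta_m-\vartheta_0|=O((\log m)^{-1/3})$, and $G_m\to G$ weakly.*

*Proof.* Integrating by parts on $[-\log m,\log m]$ shows that the two characteristic functions differ at frequency $\omega$ by at most $C(1+|\omega|\log m)m^{-1/10}$. Weak convergence follows once $\vartheta_m\to\vartheta_0$. It remains to prove the rate in case (E).

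Let $\Omega=(\log m)^{1/3}$ and $v=|s_m^2-1|$. Deconvolve both mixtures by $N(0,1\wedge s_m^2)$, obtaining distributions $J$ and $J_m$. For each fixed $x$, their characteristic functions differ by $o(1)$ at $\Omega x$, because $e^{\Omega^2x^2/2}=m^{o(1)}$. Put
$$k_y(x)=e^{-\Omega^2(x-y)^2/2}=Ee^{i\Omega\xi(x-y)}.$$
Dominated convergence gives $\sup_y|\int k_y\,d(J-J_m)|\to0$.

Take $y=w_m$ if $s_m\le1$, and $y=0$ otherwise. One of $J,J_m$ has an atom of mass at least $1/2$ at $y$. The other is a convolution with $N(0,v)$, so it gives $k_y$ an integral of at most $(1+\Omega^2v)^{-1/2}$. Hence $\Omega^2v\le3+o(1)$.

Now split the convolved distribution into its null and non-null parts. For either choice of $y$, comparing the two integrals gives
$$\exp\Big\{-\frac{\Omega^2w_m^2}{2(1+\Omega^2v)}\Big\}\ge\pi_0-\tfrac12-o(1).$$
Thus $\Omega w_m=O(1)$. ∎

For the rest of this section, $G$ has finite support. Put $d_a(x)=\min\{1,\min_{j\ge1}(x-a_j)^2\}$. The *system of $\eta$* is the following list of linear equations in $u$:
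$$q_u^\vartheta(0)=t,\qquad q_u^\vartheta(a_j)=(q_u^\vartheta)'(a_j)=0\ \ (j\ge1),\qquad\text{and in case (E)}\ \int u\dot f=\pi_0\dot t.$$
Every member of $\mathcal U_K(\eta)$ solves it. Every member of $\mathcal U$ solves the system of $\eta_0$. We write a general system as $\int u\Psi=y$, and measure the distance between systems by $\|\Psi-\Psi'\|_{L^1}+|y-y'|$.

Polynomial multiples of distinct translates of $\varphi$ are linearly independent. Among the components of $\Psi$ at $\eta_0$, only the two from $\dot f$ involve $z\varphi(z)$ and $z^2\varphi(z)$. It follows that the components are linearly independent. We can therefore choose smooth compactly supported functions whose integrals against them form an invertible matrix. The inverse stays bounded for nearby $\Psi$. Consequently:

(R) *For any system near that of $\eta_0$, a residual $y-\int u\Psi$ can be removed by adding a function $v$ with $\|v\|_{BV}\le C|y-\int u\Psi|$.*

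**Lemma 3** (Adjusting a Surrogate). *There are constants $c,C>0$ with the following property. Let $|\eta-\eta_0|\le c$, $u\in\mathcal U_K(\eta)$ and $\varepsilon\le cK^{-6}$. Consider a system within $\varepsilon$ of that of $\eta$ that requires $q^{\vartheta'}$ and its derivative to vanish at $a_1',\dots,a_k'$, where $|a'-a|+|\vartheta'-\vartheta|\le\varepsilon$. Then this system has a solution $u+v$ with*
$$\|v\|_{BV}\le CK\varepsilon,\qquad q_{u+v}^{\vartheta'}\ge(c/K)\,d_{a'}.$$

*Proof.* The residual of $u$ is $O(K\varepsilon)$, so (R) supplies $v$. Let $q=q_u^\vartheta$ and $\tilde q=q_{u+v}^{\vartheta'}$. Differentiating the Gaussian kernel gives, uniformly on $\mathbb R$,
$$|\tilde q-q|+|\tilde q''-q''|\le CK\varepsilon,\qquad|q'''|\le CK.$$
The lower bound in the definition of $\mathcal U_K$ implies $q''(a_j)\ge1/K$. So $\tilde q''\ge1/(2K)$ within distance $c_1K^{-2}$ of each $a_j'$, for a small constant $c_1$. Since $\tilde q$ has a double zero at $a_j'$, we get $\tilde q\ge d_{a'}/(4K)$ there.

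Elsewhere, $q\ge d_{a'}/(8K)\ge c_1^2K^{-5}/8$. For $c$ small enough this exceeds $2CK\varepsilon$, and therefore $\tilde q\ge q/2$. ∎

**Lemma 4** (Bounded Surrogates Suffice). *The set $\bigcup_K\mathcal U_K(\eta_0)$ is nonempty and dense in $\mathcal U$ for the norm of $L^2(f)$.*

*Proof.* The function
$$\Pi(x)=\prod_{j\ge1}\Big\{1-\frac{\sin(x-a_j)}{x-a_j}\Big\}$$
lies between two positive multiples of $d_a$. Put $c_0=t/\{2\Pi(0)\}$ and $q_0=\Pi\cdot(c_0+p^2)$. Here $p$ is a real trigonometric polynomial with $p(0)=\sqrt{c_0}$ and $p(a_j)=0$ for $j\ge1$.

In case (E), the two additional equations prescribe $\sum_{j\ge0}\pi_jq_0'(a_j)$ and $\sum_{j\ge0}\pi_jq_0''(a_j)$. They can be met by choosing $p'(0)$ and then $p''(0)$. Such a $p$ exists by Hermite interpolation with a sufficiently long period.

We can write $q_0(x)=\int e^{i\omega x}\,d\chi(\omega)$ for a finite complex measure $\chi$ of compact support. Then $u_0(z)=\operatorname{Re}\int e^{i\omega z+\omega^2/2}\,d\chi(\omega)$ is bounded and has $q_{u_0}=q_0$. So $u_0\in\mathcal U_K(\eta_0)$ for some $K$.

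Now let $u\in\mathcal U$. Convergence of functions in $L^2(f)$ implies locally uniform convergence of their transforms $q$ and of all derivatives. For integers $j'\ge j$, define
$$\tilde u_j=\max(u,-j1_{[-j,j]}),\qquad u_j=\min(\tilde u_j,j').$$
We have $q_{u_j}(x)\ge-jP(|x+\xi|\le j)\ge-1/j$ outside a compact set that does not depend on $j'$. On that set, $q_{u_j}\to q_{\tilde u_j}\ge0$ uniformly as $j'\to\infty$. Choose $j'$ so that $q_{u_j}\ge-1/j$ everywhere. Since $|u_j|\le|u|$, we have $u_j\to u$ in $L^2(f)$.

Fix $0<\zeta<1$. By (R), there are $v_j$ with $\|v_j\|_{BV}\to0$ such that
$$\hat u_j=(1-\zeta)u_j+\zeta u_0+v_j$$
solves the system of $\eta_0$. The limit $(1-\zeta)q_u+\zeta q_0$ has positive second derivative at each nonzero atom. So for large $j$, we have $q_{\hat u_j}\ge cd_a$ on fixed neighborhoods of those atoms. Outside them,
$$q_{\hat u_j}\ge\zeta q_0-1/j-\|v_j\|_{BV}\ge c.$$
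Thus $\hat u_j\in\mathcal U_K(\eta_0)$ for some $K$. Let $j\to\infty$ and then $\zeta\to0$. ∎

## F Proof of Theorem 3

Put $\varepsilon=(\log m)^{-1/4}$, so that $\varepsilon L^j\to0$ for every fixed $j$. Lemma 2 holds for every sequence of mixtures, and hence uniformly over them. So w.h.p. all $\vartheta\in\hat\Theta$ satisfy $|\vartheta-\vartheta_0|\le\varepsilon$. By the portmanteau theorem, $\sup_{\mathcal C}G'\{0\}\le\pi_0+o_P(1)$.

It follows that each fixed $A_\ell$ with $\gamma<\ell<\lambda$ is feasible w.h.p. By (11), $\mathcal E(\hat A)\le|W|=O_P(L\sqrt m)$. Letting $\ell\uparrow\lambda$, we obtain $S(\hat A)=o_P(m)$ from (5) and Lemma 1. From now on, $G$ has finite support.

**Step 1: the pilot fit.** W.h.p. the truth is a candidate in Step 1 of the procedure, so the fit has at most $k$ nonzero atoms. By Lemma 2, it then has exactly $k$, and $\eta^\circ\to_P\eta_0$ after relabeling.

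The partial derivatives of the mixture distribution function in $\eta$ are linearly independent, by the argument preceding (R). Hence $|\eta^\circ-\eta_0|=O_P(n^{-1/3})$, as in Chen (1995). The finite endpoints of the optimal region are continuously differentiable in $\eta$, by the implicit function theorem. So w.h.p. the parameters, endpoints and systems of $\eta^\circ$ and $\eta_0$ differ by $O(\varepsilon)$.

**Step 2: the pilot surrogate is efficient.** Fix $\zeta>0$. By Lemma 4, some fixed $\mathcal U_K(\eta_0)$ contains a function whose objective in (4) is at most $\sigma_*^2+\zeta$. Lemma 3 adjusts it, by a uniformly vanishing amount, to a member of $\mathcal U_L(\eta^\circ)$. This set is closed and convex in a Hilbert space. So $u^\circ$ exists, and its fitted objective is at most $\sigma_*^2+\zeta+o(1)$.

Conversely, Lemma 3 adjusts $u^\circ$ by $O(L\varepsilon)$ to a member of $\mathcal U$. Changing the parameter or the region by $O(\varepsilon)$ changes these objectives by $O(L^2\varepsilon)$. Given the pilot sample, we therefore have, for $i>n$,
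$$EX_i^2\to_P\sigma_*^2,\qquad E(X_i\mid\mu_i)=O(L\varepsilon).$$

In the two-group model, $W=\sum_{i>n}\{X_i-E(X_i\mid\mu_i)\}$ has conditionally i.i.d. terms bounded by $3L$. Thus $W/\sqrt m\Rightarrow N(0,\sigma_*^2)$. By (9), $\hat s_{\vartheta_0}^2/m\to_P\sigma_*^2$. Also $|b_\vartheta-b_{\vartheta_0}|=O(L\varepsilon)$ on $\hat\Theta$, so $\hat s_\vartheta=\hat s_{\vartheta_0}+o_P(\sqrt m)$ uniformly there. In particular,
$$Y/\sqrt m\Rightarrow\sigma_*(z_\alpha+\xi),\qquad Y\le H\ \text{ w.h.p.}\tag{12}$$

**Step 3: the bound is tight near $A_*$.** Let $A=A_\ell$ with $|\ell-\lambda|\le\varepsilon$, and let $\vartheta\in\hat\Theta$. For the true $G$, define the bias
$$B_u(\vartheta')=\int q_u^{\vartheta'}dG-\pi_0t_{\vartheta'}(A).$$
Consider the system
$$q_u^\vartheta(0)=t_\vartheta(A),\qquad q_u^\vartheta(a_j)=(q_u^\vartheta)'(a_j)=0\quad(j\ge1),$$
supplemented in case (E) by the two equations
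$$\int_0^1\nabla B_u\big(\vartheta_0+x(\vartheta-\vartheta_0)\big)\,dx=0.$$
This system is within $O(\varepsilon)$ of that of $\eta^\circ$. Lemma 3 gives a solution $u$ with $\|u-u^\circ\|_{BV}=O(L\varepsilon)$ that is a surrogate for $A$ at $\vartheta$. For large $m$, the pair $(A,u)$ is local at both $\vartheta$ and $\vartheta_0$.

The first equations give $B_u(\vartheta)=0$. The supplementary equations then give $B_u(\vartheta_0)=0$. So this surrogate is exactly unbiased under the truth, even though $\vartheta$ may be far from $\vartheta_0$ on the scale $m^{-1/2}$.

Put $c_j=q_u(a_j)-t_{\vartheta_0}(A)1\{j=0\}$. These numbers are $O(L\varepsilon)$ and satisfy $\sum_j\pi_jc_j=0$. If $N_j$ counts the indices $i>n$ with $\mu_i=a_j$, then at the true null
$$\Delta(A,u)=\sum_j\{N_j-(m-n)\pi_j\}c_j=o_P(\sqrt m),$$
uniformly in $\ell$ and $\vartheta$. By (8), there is a deterministic $r_m'=o(\sqrt m)$ such that w.h.p.
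$$\bar V(A_\ell)\le V(A_\ell)+Y+r_m'\qquad\text{whenever }|\ell-\lambda|\le\varepsilon.\tag{13}$$

**Step 4: comparison.** By Lemma 1(b), choose $A'=A_\ell$ with
$$-Y-r_m'-1\le\mathcal E(A')\le-Y-r_m',\qquad|\ell-\lambda|=O_P(m^{-1/2}).$$
By (13), $A'$ is feasible w.h.p., so $R(\hat A)\ge R(A')$. By (11) and (12), $\mathcal E(\hat A)\le-Y$. Hence
$$\mathrm{TP}(\hat A)\ge(1-\gamma)R(A')+Y\ge\mathrm{TP}(A')-r_m'-1.$$
Lemma 1(b) now gives $S(\hat A)\le\kappa Y+o_P(\sqrt m)$. Lemma 1(c) gives
$$S(\hat A)\ge-\kappa\mathcal E(\hat A)-o_P(\sqrt m)\ge\kappa Y-o_P(\sqrt m).$$
Therefore $S(\hat A)=\kappa Y+o_P(\sqrt m)$ and $\mathcal E(\hat A)=-Y+o_P(\sqrt m)$. Both conclusions follow from (12). ∎

## G Proofs of Proposition 3 and Theorem 4

**Lemma 5** (Hidden Nulls). *Let $\psi\to0$ with $\sqrt m\,\psi\to\infty$. Let $Q$ be a two-group model, depending on $m$, with $N(0,1)$ nulls, null proportion at least $\pi_0+\psi$, and marginal density $f_Q$. Suppose $\int|f_Q-f|=o(m^{-1/2})$, and that the total variation distance between the laws of the data under $P$ and $Q$ tends to zero. If $Q(\mathrm{FDP}>\gamma)\le\alpha$, then for every $\zeta>0$,*
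$$\limsup P\{S\le(1-\zeta)\kappa tm\psi\}\le\alpha.$$

*Proof.* The *lfdr* under $Q$ is at least $T'=(\pi_0+\psi)\varphi/f_Q$, and
$$E_P|T'-(1+\psi/\pi_0)T|=\int T'|f-f_Q|=o(m^{-1/2}).$$
Choose $k_m$ with $\sqrt m\ll k_m\ll m\psi$. By FDX control and the conditional Chebyshev inequality, $\sum_i\delta_i(T_i'-\gamma)\le k_m$ with $Q$-probability at least $1-\alpha-o(1)$. The same holds under $P$. So with $P$-probability at least $1-\alpha-o(1)$,
$$\sum_i\delta_i(T_i-\gamma)\le-\frac{\psi}{\pi_0}\sum_i\delta_iT_i+2k_m.$$
On this event, (5) gives
$$\mathrm{TP}\le\sum_i\big[(1+\kappa)(\lambda-T_i)-\kappa\psi T_i/\pi_0\big]_++o_P(m\psi).$$
By Lemma 1(a), $\mathrm{TP}^*=(1+\kappa)\sum_i(\lambda-T_i)_++O_P(\sqrt m)$. Subtracting,
$$S\ge\sum_i\min\{(1+\kappa)(\lambda-T_i)_+,\ \kappa\psi T_i/\pi_0\}-o_P(m\psi).$$
Since $E[T1_{A_*}]=\pi_0t$, the right side is $\kappa tm\psi(1+o_P(1))$. ∎

**Proof of Proposition 3.** Let $G$ be supported in $[-x_0,x_0]$, and put $x_m=x_0+2\sqrt{\log m}$. On $[-x_m,x_m]$ we have $f\ge(\pi_0+\psi)\varphi$, where
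$$\psi=(1-\pi_0)e^{-x_0x_m-x_0^2/2}.$$
Give $Q$ null proportion $\pi_0+\psi$ and non-null density proportional to $\{f-(\pi_0+\psi)\varphi\}1_{[-x_m,x_m]}$. Then $\int|f_Q-f|=O(m^{-2})$, and Lemma 5 applies. ∎

**Proof of Theorem 4.** Define the Christoffel function at zero by
$$\Lambda_j=\min\Big\{\int p^2g:\ p\text{ a polynomial of degree at most }j,\ p(0)=1\Big\}.$$
We use its classical asymptotics for a positive continuous weight on $[a,b]$ (Szegő, 1975; Máté, Nevai and Totik, 1991):
$$j\Lambda_j\to\pi g(0)\sqrt{-ab}\ \ \text{if }a<0<b,\qquad\Lambda_j^{1/(2j)}\to\frac{\sqrt b-\sqrt a}{\sqrt b+\sqrt a}\ \ \text{if }0<a<b.\tag{14}$$
Fix a small $\zeta>0$ and put
$$j_\pm=\lfloor(1\pm\zeta)\mathcal L_m/2\rfloor,\qquad\psi_-=(1-\zeta)\Lambda_{j_+},\qquad\psi_+=(1+\zeta)\Lambda_{j_-}.$$
Then $j_\pm^{j_\pm}=m^{(1\pm\zeta)/2+o(1)}$. Both $\psi_\pm$ tend to zero and are $m^{-o(1)}$.

*A null mass of $\psi_-$ can be hidden.* Let $j=j_+$, and fix $x_0$ with $a^2\vee b^2\le\zeta x_0^2$. By the Markov–Lukács theorem, a polynomial $p\ge0$ on $[-x_0,x_0]$ of degree at most $2j$ equals $p_1^2+(x_0^2-x^2)p_2^2$, with $p_1$ and $p_2$ of degree at most $j$. Therefore $\int pg\ge\psi_-p(0)$.

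A linear functional that is nonnegative on all such polynomials is represented by a positive measure on $[-x_0,x_0]$ (Krein and Nudelman, 1977). Apply this to $p\mapsto\int pg-\psi_-p(0)$, and add mass $\pi_0+\psi_-$ at zero. The resulting distribution $G'$ has the same first $2j$ moments as $G$. The Hermite expansion, as in Wu and Yang (2020), gives
$$\int\frac{(f_{G'}-f)^2}{f}\le\frac1{\pi_0}\sum_{i>2j}\frac{4x_0^{2i}}{i!}\le m^{-1-\zeta+o(1)}.$$
So Lemma 5 applies with $\psi=\psi_-$. Both lower bounds follow from (14) by letting $\zeta\downarrow0$.

*A null mass above $\psi_+$ cannot be hidden.* Let $j=j_-$, let $p$ attain $\Lambda_j$, and put $q(x)=p(x)^2e^{-x^2/4}$. Since $\int p^2g\le1$, expansion in Legendre polynomials bounds the coefficients of $p$ by $C^j$.

For complex $\tau$, the function $u_\tau(z)=\sqrt2e^{-z^2/2+2\tau z-\tau^2}$ satisfies
$$q_{u_\tau}(x)=e^{\tau x-x^2/4},\qquad\|u_\tau\|_{BV}\le Ce^{4|\tau|^2}.$$
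Cauchy's formula on $|\tau|=\sqrt i$ shows that $x^ie^{-x^2/4}$ is the transform of a function of norm at most $C^{i+1}i^{i/2}$. Hence $q=q_u$ for some $u$ with $\|u\|_{BV}\le C^jj^j$. Integrating by parts, w.h.p. every $(G'',\vartheta_0)\in\mathcal C$ satisfies
$$G''\{0\}\le\int q\,dG''\le\pi_0+\Lambda_j+2\|u\|_{BV}H/m\le\pi_0+\psi_+.$$

*The shortfall of Procedure 1.* Write $t(A)=t_{\vartheta_0}(A)$. We claim that, uniformly over $\mathcal A$,
$$m\psi_-t(A)-o_P(m\psi_-)\le\bar V(A)-V(A)\le m\psi_+t(A)+o_P(m\psi_-).\tag{15}$$
We have $V(A)=m\pi_0t(A)+O_P(\sqrt m)$ uniformly, so the upper bound follows from $\bar V\le\bar V_2$. The lower bound holds for $\bar V_2$ because $(G',\vartheta_0)\in\mathcal C$ w.h.p. It holds for $\bar V_1$ because, uniformly over local surrogates,
$$\sum_{i>n}u(Z_i)=m\int uf_{G'}+O_P(L\sqrt m)\ge m(\pi_0+\psi_-)t(A)-O_P(L\sqrt m).$$

By Lemma 1(b), choose $A'=A_\ell$ with $\mathcal E(A')=-(1+\zeta)tm\psi_++O(1)$. By (15), it is feasible w.h.p. Thus $R(\hat A)\ge R(A')$, which gives $\int_{\hat A}f\ge\int_{A_*}f-o_P(1)$. Since $A_*$ minimizes $\pi_0t(A)-\lambda\int_Af$, it follows that $t(\hat A)\ge t-o_P(1)$. Then (15) gives $\mathcal E(\hat A)\le-tm\psi_-(1-o_P(1))$.

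By (5), $S(\hat A)\le S(A')-\mathcal E(A')+\mathcal E(\hat A)$. Parts (b) and (c) of Lemma 1 now yield
$$\kappa tm\psi_-(1-o_P(1))\le S(\hat A)\le tm\{(1+\kappa)(1+\zeta)\psi_+-\psi_-\}+o_P(m\psi_+).$$
Insert (14) and let $\zeta\downarrow0$. ∎
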